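# Publishing Fienberg's Code: How to Build Obfuscation from Private Aggregation of Programs and Traitor Tracing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dwork and Ullman let analysts study disjoint slices of raw data and privately publish a program that most of them choose. Their protocols count identical copies. We ask what is needed when the analysts' programs compute the same function but are written differently. The programs are general Boolean circuits, and trusted verifiers report which of them are equivalent. We show that an efficient, computationally differentially private solution (with constant $\varepsilon$ and negligible $\delta$) exists *if and only if indistinguishability obfuscation exists*. For programs of size $s$, the "only if" assumes one-way functions when there are at most $s^{1-\Omega(1)}$ analysts, and Learning with Errors when there is any polynomial number. Under the same assumptions there is no solution without the verifiers. With at most $s^{1/2-\Omega(1)}$ analysts, an efficient solution satisfying ordinary differential privacy would collapse the polynomial hierarchy.

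*Key words and phrases:* Differential privacy; sample and aggregate; obfuscation; traitor tracing.

## 1. Introduction

By the standards of cryptography, differential privacy [11] asks for little. It protects one contributor at a time, lets probabilities move by a constant factor, and permits anything the contributors have in common to be published. This note concerns a task for which that modest requirement, together with standard assumptions, yields one of the strongest tools in cryptography.

The task comes from the *Fienberg problem* of Dwork and Ullman [13]. A trusted analyst, Fienberg, inspects raw data and chooses a program for computing an interesting statistic. His choice may betray a record that caught his eye. Their remedy is *Sample and Aggregate* [27]: give disjoint slices to $k$ analysts who do not confer, and publish a program only if many of them choose it.

But analysts who do not confer will rarely write the same program, even when they settle on the same statistic. They order the steps differently, and one of them, having seen an outlier, leaves in a redundant test for it. Counting identical texts then finds no agreement. Counting equivalent programs finds agreement, but does not tell us what to publish, since each available text is the work of one person who has seen raw data.

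Cryptography offers a way out. An *indistinguishability obfuscator* [2] rewrites a program so that no efficient observer can tell which of two equivalent texts it started from. Such obfuscators exist under well-studied assumptions [22], but they are heavy machinery. With one-way functions they give public-key encryption, functional encryption and much else [15, 30].

It seems that much less should do. An obfuscator receives one text and must hide it entirely. Our curator receives many texts and need only blur the contribution of each. If they all happen to be identical, she may print the common text verbatim, so running her on $k$ copies of a program certainly does not obfuscate it. We show that she can nevertheless be turned into an obfuscator.

Earlier connections between these subjects run in other directions. Traitor tracing has been used to show that private data release is hard [12, 32], and obfuscation has been used to build the tracing schemes [5]. Cryptography, including a strong form of obfuscation, has been used to construct computationally private mechanisms that have no efficient, or no, statistically private counterpart [6, 16]. In the two-party setting, certain private computations require key agreement [20]. Work on privatizing black boxes [1, 24, 31] treats numerical outputs, for which our difficulty does not arise. To our knowledge, obfuscation has not previously been derived from a differentially private algorithm.

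**A Precise Formulation of the Problem.** A *program* is a Boolean circuit with one output bit; longer outputs can be read one bit at a time. Its *size* is the length of its description, which is at least its number of inputs and can be increased by padding. We write $P\equiv P'$ if two programs have the same input length and compute the same function.

The curator receives a list $y=(P_1,\dots,P_k)$ of programs of size $s$. The size also serves as the security parameter, and $k=k(s)$ is polynomially bounded and efficiently computable. A list is *unanimous* if its programs are all equivalent. Two lists are *adjacent* if they differ in one position. In the spirit of the verifiers in [13], we let trusted helpers tell the curator which pairs of programs in the list are equivalent.

**Definition 1.1** (Aggregator)**.** An *aggregator* is a probabilistic polynomial-time algorithm that takes a list and a report of its equivalent pairs, and outputs a program or $\bot$. We write $\mathrm{Agg}(y)$ for its output when the report is truthful. It is *accurate* if, for all large $s$, every unanimous $y$ and every input $z$,
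$$\Pr[\mathrm{Agg}(y)\ne\bot\text{ and }\mathrm{Agg}(y)(z)=P_1(z)]\ge 2/3 .$$
It is *unaided* if it ignores the report.

**Definition 1.2** (Privacy [11, 25])**.** An aggregator is $(\varepsilon,\delta)$-*differentially private* if, for all adjacent $y,y'$ and all tests $T$,
$$\Pr[T(\mathrm{Agg}(y))=1]\le e^{\varepsilon}\Pr[T(\mathrm{Agg}(y'))=1]+\delta .$$
It is *computationally* $(\varepsilon,\delta)$-*private* if for every polynomial $q$ there is a negligible $\nu$ such that this holds, with $\delta+\nu(s)$ in place of $\delta$, for all circuits $T$ of size at most $q(s)$. Either property holds *on unanimous lists* if it is required only when $y$ and $y'$ are both unanimous.

By averaging, these inequalities extend to randomized tests. Each record influences one analyst, so a private aggregator gives a private Sample and Aggregate protocol.

Our results are as follows, where $\gamma>0$ is any constant.

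1. Obfuscation gives an accurate, computationally private aggregator with $k=O(\log(1/\delta)/\varepsilon)$, for $\varepsilon\le1$ and $\delta\le 1/4$ (Theorem 3.1). This is the easy direction.
2. **Private aggregation gives obfuscation** (Theorem 4.3). We assume either one-way functions and $k\le s^{1-\gamma}$, or Learning with Errors (LWE) and any polynomial $k$. The aggregator need only be accurate and computationally private on unanimous lists, with $\varepsilon=O(\log s)$ and negligible $\delta$.
3. Under either of these assumptions, no accurate unaided aggregator is computationally private, even with $\varepsilon=O(\log s)$ and $\delta=1/(4k)$ (Theorem 4.4).
4. Let $k\le s^{1/2-\gamma}$, $\varepsilon=O(1)$ and $\delta$ be negligible. An accurate, differentially private aggregator implies $\mathrm{coNP}\subseteq\mathrm{NP/poly}$. For aggregators that abstain rather than err, the one-way functions in item 2 can be replaced by worst-case circuit hardness of satisfiability, at the price of a nonuniform obfuscator (Theorem 5.2).

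## 2. Technical Background on Cryptography

All adversaries are nonuniform circuits of polynomial size, and all assumptions are made against such adversaries. We write $\approx$ for computational indistinguishability and $\mathrm{negl}$ for a negligible function of the security parameter $\lambda$.

**Definition 2.1** (Indistinguishability Obfuscation [2])**.** An *indistinguishability obfuscator* is a probabilistic polynomial-time algorithm $\mathcal O$ with two properties. For every program $C$ of size $\lambda$, we have $\mathcal O(C)\equiv C$ except with probability $2^{-\lambda}$. For every sequence of pairs $C_0\equiv C_1$ of size $\lambda$, we have $\mathcal O(C_0)\approx\mathcal O(C_1)$.

**Theorem 2.2** ([3, 17, 21, 26])**.** *If one-way functions exist, then so do the following.*

1. *Pseudorandom functions $f_\kappa$, with any polynomial output length.*
2. *Noninteractive commitments that use a public random string. They are computationally hiding. Except with negligible probability over the string they are* binding*: no commitment can be opened to two messages.*
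3. *Yao's garbled circuits. Given a public polynomial-size circuit $H(d,u)$ with $u\in\{0,1\}^\ell$, and a secret input $d$, garbling produces a string $\Gamma$ and labels $L_{j,\beta}$ for $j\in[\ell]$, $\beta\in\{0,1\}$. An evaluation circuit of size $|H|\cdot\mathrm{poly}(\lambda)$ always recovers $H(d,u)$ from $(\Gamma,(L_{j,u_j})_j)$. If $H(d,u)=H(d',u)$, then the distributions of this pair under $d$ and $d'$ are computationally indistinguishable.*

### 2.1. Traitor Tracing

A traitor tracing scheme [8] gives $k$ users different keys for the same broadcasts. Any useful decoder built from some of the keys can be traced to one of them.

**Definition 2.3** (Traitor Tracing)**.** A scheme consists of four polynomial-time algorithms. $\mathrm{Setup}(1^\lambda,1^k)$ outputs a master key $msk$ and user keys $sk_1,\dots,sk_k$. For a bit $b$, $\mathrm{Enc}(msk,b)$ outputs $u\in\{0,1\}^\ell$. The deterministic algorithm $\mathrm{Dec}(sk,u)$ outputs a bit on all inputs. $\mathrm{Trace}^B(msk,1^\rho)$ queries a randomized circuit $B$ and outputs a set of accused users. Write
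$$\mathrm{adv}(B)=\Pr[B(\mathrm{Enc}(msk,1))=1]-\Pr[B(\mathrm{Enc}(msk,0))=1],$$
with $msk$ fixed. We require the following for all polynomially bounded $k$ and $\rho$.

1. Except with negligible probability, $\mathrm{Dec}(sk_i,\mathrm{Enc}(msk,b))=b$ for all $i$.
2. If a polynomial-size *pirate* receives the keys of a set $S\subseteq[k]$ and outputs $B$, then
$$\Pr[\mathrm{Trace}^B\neq\emptyset]\ge\Pr[\mathrm{adv}(B)\ge1/\rho]-\mathrm{negl},\qquad \Pr[\mathrm{Trace}^B\not\subseteq S]\le\mathrm{negl}.$$

The *size* $\sigma$ of the scheme is the size of a circuit for $\mathrm{Dec}$. In particular, $\ell\le\sigma$.

The following scheme is standard [4, 8]. We recall its proof to confirm that it meets this definition.

**Theorem 2.4.** *If one-way functions exist, there is a traitor tracing scheme of size $k\cdot\mathrm{poly}(\lambda,\log k)$.*

*Proof.* User $i$ holds $i$ and a key $K_i$ for a one-bit pseudorandom function. For $0\le t\le k$, a ciphertext of *level* $t$ is
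$$\big(r_i,\ f_{K_i}(r_i)\oplus\mathbf 1[i\le t]\big)_{i\in[k]},$$
with fresh random $r_i\in\{0,1\}^\lambda$. Levels $0$ and $k$ encrypt $0$ and $1$, and each user decrypts his own coordinate. The tracer estimates the acceptance probability of $B$ at every level to within $1/(10k\rho)$, failing with negligible probability. It accuses $i$ if the estimate rises by at least $1/(2k\rho)$ from level $i-1$ to level $i$.

If $\mathrm{adv}(B)\ge1/\rho$, some true increment is at least $1/(k\rho)$, so someone is accused. If $i\notin S$, the whole experiment uses $K_i$ only through evaluations of $f_{K_i}$, which we may replace by a random function. Since the strings $r_i$ repeat with negligible probability, we may then replace its values by fresh random bits. Levels $i-1$ and $i$ are now identically distributed, so $i$ is accused with negligible probability. ∎

**Theorem 2.5** ([19])**.** *Under LWE with subexponential modulus-to-noise ratio, there is a traitor tracing scheme of size $\mathrm{poly}(\lambda,\log k)$.*

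"LWE" always refers to this assumption, which also implies one-way functions.

## 3. Discreet Fienberg

That obfuscation erases the marks of authorship was observed in [2, 18]. To obtain an aggregator we combine it with a noisy vote, as in Propose-Test-Release [10] and its use in [13].

1. From the report, compute the size $N$ of the largest equivalence class.
2. If $N\le k/2$ or $N+\mathrm{Lap}(1/\varepsilon)\le5k/8$, output $\bot$.
3. Otherwise output $\mathcal O(P)$, where $P$ is any member of that class.

**Theorem 3.1.** *Let $\mathcal O$ be an indistinguishability obfuscator, $\varepsilon\le1$, $\delta\le1/4$ and $k\ge8+(8/\varepsilon)\ln(1/\delta)$. This aggregator is computationally $(\varepsilon,\delta)$-private. If at least $3k/4$ of the programs are equivalent, it outputs a program equivalent to them with probability at least $1-\delta-2^{-s}$.*

*Proof.* We use $\Pr[\mathrm{Lap}(1/\varepsilon)>t]=e^{-\varepsilon t}/2$ for $t\ge0$. Utility follows by taking $t=k/8$.

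For privacy, consider the inefficient variant that replaces $P$ in step 3 by the lexicographically first equivalent program of size $s$. On every list its output is computationally indistinguishable from the real output. It therefore suffices to show that the variant is $(\varepsilon,\delta)$-differentially private.

Take adjacent lists. If the same function has a strict majority in both, the output is the same randomized function of $N+\mathrm{Lap}(1/\varepsilon)$ in both, and $N$ changes by at most one. Probabilities then change by a factor of at most $e^\varepsilon$. Otherwise $N\le k/2+1$ in both lists, and each yields $\bot$ with probability at least $1-\delta$. ∎

## 4. Fienberg the Obfuscator

We now start from an aggregator, about whose workings we know nothing, and build an obfuscator.

The obstacle is that the aggregator may reveal whatever the analysts have in common. We therefore postpone the moment at which they have anything in common. Each simulated analyst writes a program containing two sealed texts, $C_0$ and $C_1$. A *ticket*, supplied as part of the input, unseals exactly one of them, and which one depends on a key belonging to that analyst. If $C_0\equiv C_1$ the choice has no effect on the output, so the team is unanimous.

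Only after aggregation do we issue a ticket, one that makes every analyst open the same text. An observer who could tell which text was opened would be decrypting a broadcast. Traitor tracing would then identify an analyst, which privacy forbids.

The ingredients have precedents. Playing a tracer against a private algorithm is due to Dwork, Naor, Reingold, Rothblum and Vadhan [12]. Garbled circuits with selectively released labels appear in one-key functional encryption [28], and switching between two hidden circuits appears in [15].

### 4.1. A Simulated Team

Throughout this section we assume one of the following.

- **(Few analysts.)** One-way functions exist, and $k(s)\le s^{1-\gamma}$ for a constant $\gamma>0$ and all large $s$.
- **(Many analysts.)** LWE holds, and $k(s)$ is any polynomially bounded function.

We use the tracing scheme of Theorem 2.4 in the first case and that of Theorem 2.5 in the second. Set $s=\lambda^a$, for a constant $a$ chosen below, and $k=k(s)$.

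Let $C_0,C_1$ be programs of size $\lambda$ with the same input length, and let $b$ be a bit. The experiment $X(C_0,C_1,b)$ runs as follows.

1. Sample $(msk,sk_1,\dots,sk_k)\leftarrow\mathrm{Setup}(1^\lambda,1^k)$.
2. Sample the public string for the commitments. For each $j\in[\ell]$ and $\beta\in\{0,1\}$, sample a pseudorandom function key $\kappa_{j,\beta}$ and a commitment $\mathrm{com}_{j,\beta}$ to it. For $u\in\{0,1\}^\ell$, the *ticket* $\tau_u$ consists of the keys $\kappa_{j,u_j}$ and the openings of their commitments, for $j\in[\ell]$.
3. Let $H$ be the circuit that maps $((sk,C_0,C_1),u)$ to the text of $C_{\mathrm{Dec}(sk,u)}$. Independently for each $i$, garble $H$ with secret input $(sk_i,C_0,C_1)$, obtaining $\Gamma_i$ and labels $L^i_{j,\beta}$. Mask the labels as
$$m^i_{j,\beta}=L^i_{j,\beta}\oplus f_{\kappa_{j,\beta}}(i).$$
4. Let $P_i$ be the following program, whose only hardwired data are $i$, $\Gamma_i$, the masked labels $m^i_{j,\beta}$, the public string and the commitments.

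   > On input $(u,\tau,z)$, check that $\tau$ opens $\mathrm{com}_{j,u_j}$ for every $j$, and output $0$ if it does not. Otherwise use the opened keys to unmask the labels $m^i_{j,u_j}$, evaluate $\Gamma_i$ to obtain a text $C$, and output $C(z)$.

5. Pad the programs to size $s$. Run the aggregator on them with the report "all equivalent," obtaining $Q$. Replace $\bot$, or a malformed output, by the zero program.
6. Sample $u\leftarrow\mathrm{Enc}(msk,b)$ and output the program $z\mapsto Q(u,\tau_u,z)$.

**Size.** For large $\lambda$ we have $\log k\le\lambda$. Each $P_i$ then has size at most $\sigma\cdot\mathrm{poly}(\lambda)$, for a polynomial independent of $a$. This is at most $s^{1-\gamma}\lambda^{c}$ with few analysts and at most $\lambda^{c}$ with many, where $c$ is again independent of $a$. Choose an integer $a\ge c/\gamma$ or $a\ge c$, respectively. Then the programs fit in size $s$, and the experiment takes polynomial time.

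**Unanimity.** Suppose the commitments are binding. Any $\tau$ that passes the check contains the true keys $\kappa_{j,u_j}$, and so unmasks the true labels. Hence, for *all* inputs,
$$P_i(u,\tau,z)=\begin{cases}C_{\mathrm{Dec}(sk_i,u)}(z)&\text{if $\tau$ passes the check for $u$,}\\0&\text{otherwise.}\end{cases}\tag{4.1}$$
The check does not depend on $i$. Thus the list is unanimous whenever $C_0\equiv C_1$. This remains true if any user key is replaced by an arbitrary string of the same length.

### 4.2. From Hiding One Analyst to Hiding the Text

The first lemma uses nothing about the aggregator except its efficiency.

**Lemma 4.1.** *For all sequences of pairs $C_0,C_1$, equivalent or not, and each $b$,*
$$X(C_0,C_1,b)\approx X(C_b,C_b,b).$$

*Proof.* The ciphertext $u$ does not depend on steps 2–5, so we may sample it first. Fix the user keys and $u$. Except with negligible probability, $\mathrm{Dec}(sk_i,u)=b$ for all $i$. The output is an efficient randomized function of $u$, the ticket $\tau_u$, the public string, the commitments, the masked labels and the $\Gamma_i$. We change this information in three steps.

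First, replace each unopened commitment $\mathrm{com}_{j,1-u_j}$ by a commitment to zeros. This is undetectable because commitments are hiding.

Each key $\kappa_{j,1-u_j}$ is now used only to compute $f_{\kappa_{j,1-u_j}}(i)$ for $i\in[k]$. By pseudorandomness we may next replace all the $m^i_{j,1-u_j}$ by independent uniform strings.

What remains depends on the $i$th garbling only through $(\Gamma_i,(L^i_{j,u_j})_j)$. On input $u$, the secret inputs $(sk_i,C_0,C_1)$ and $(sk_i,C_b,C_b)$ both produce the text $C_b$. We may therefore switch from the first to the second, one $i$ at a time.

Undoing the first two changes gives $X(C_b,C_b,b)$. There are polynomially many hybrids in all. The report in step 5 may be false in some of them, but the aggregator runs in polynomial time regardless. ∎

The second lemma is the heart of the matter. It changes the text opened by all $k$ analysts at once, without the factor $e^{k\varepsilon}$ that group privacy would cost.

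**Lemma 4.2.** *Let $\varepsilon=O(\log s)$. Suppose that either*

1. *$C_0\equiv C_1$, and the aggregator is computationally $(\varepsilon,\delta)$-private on unanimous lists; or*
2. *the aggregator is unaided and computationally $(\varepsilon,\delta)$-private.*

*Then every polynomial-size test distinguishes $X(C_0,C_1,0)$ from $X(C_0,C_1,1)$ with advantage at most $k\delta+\mathrm{negl}$.*

*Proof.* Suppose not. After negating the test where necessary, there are a polynomial-size $A$ and a polynomial $\rho$ such that, for infinitely many $\lambda$,
$$\Pr[A(X(C_0,C_1,1))=1]-\Pr[A(X(C_0,C_1,0))=1]\ge k\delta+2/\rho.\tag{4.2}$$

Consider a pirate who holds all $k$ user keys. He performs steps 2–5, none of which needs $msk$, and outputs the decoder
$$B_Q(u)=A\big(\text{the program }z\mapsto Q(u,\tau_u,z)\big).$$
He made the commitments himself, so he can hardwire all $2\ell$ keys and openings, and $B_Q$ can form $\tau_u$ for any $u$.

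The expectation of $\mathrm{adv}(B_Q)$ is the left side of (4.2). Since $\mathrm{adv}(B_Q)\le1$,
$$\Pr[\mathrm{adv}(B_Q)\ge1/\rho]\ge k\delta+1/\rho.$$
By Definition 2.3 and a union bound, for all large $\lambda$ satisfying (4.2) there is an index $i$ with
$$\Pr[i\in\mathrm{Trace}^{B_Q}]\ge\delta+\frac1{2k\rho}.\tag{4.3}$$

Now consider a second pirate, who holds every key except $sk_i$. He behaves in the same way, using the all-zero string in place of $sk_i$, and obtains $Q'$. Innocent users are not accused, so
$$\Pr[i\in\mathrm{Trace}^{B_{Q'}}]\le\mathrm{negl}.\tag{4.4}$$

Couple the two pirates so that they share steps 1 and 2 and all garblings except the $i$th. Condition on everything that either has done before step 5. Their lists are now fixed and adjacent. In case 1, unless binding fails, both lists are unanimous by (4.1), so both reports are truthful. In case 2 the report is irrelevant.

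The randomized test
$$R\ \longmapsto\ \mathbf 1\big[i\in\mathrm{Trace}^{B_R}(msk,1^\rho)\big]$$
has polynomial size. It is the same test for both pirates, because it depends only on $A$, $i$, $msk$ and the output of step 2. We apply privacy to it, average over the conditioning, and use (4.4):
$$\Pr[i\in\mathrm{Trace}^{B_Q}]\le e^{\varepsilon}\cdot\mathrm{negl}+\delta+\mathrm{negl}.$$
As $e^\varepsilon$ is polynomial in $\lambda$, this contradicts (4.3). ∎

**Theorem 4.3** (Main Theorem)**.** *Assume one-way functions and $k\le s^{1-\gamma}$, or assume LWE and let $k$ be polynomially bounded. Suppose an accurate aggregator is computationally $(\varepsilon,\delta)$-private on unanimous lists, with $\varepsilon=O(\log s)$ and $\delta$ negligible. Then there is an indistinguishability obfuscator for all circuits.*

*Proof.* Let $\mathcal O(C)$ be the majority vote of $100\lambda+1$ independent samples of $X(C,C,0)$. For the finitely many small $\lambda$ at which our estimates do not apply, let $\mathcal O(C)=C$.

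*Utility.* Fix $z$. When the commitments are binding, the list is unanimous and each $P_i$ takes the value $C(z)$ at $(u,\tau_u,z)$. This point is independent of the aggregator's coins. So each sample is correct at $z$ with probability at least $2/3-\mathrm{negl}\ge0.6$. By Hoeffding's inequality the majority is wrong at $z$ with probability at most $e^{-2\lambda}$. There are at most $2^\lambda$ inputs, so $\mathcal O(C)\equiv C$ except with probability $2^{-\lambda}$.

*Security.* Let $C_0\equiv C_1$. Since $k\delta$ is negligible, Lemmas 4.1 and 4.2, applied alternately, give
$$X(C_0,C_0,0)\approx X(C_0,C_1,0)\approx X(C_0,C_1,1)\approx X(C_1,C_1,1)\approx X(C_1,C_1,0).$$
A hybrid argument over the independent samples gives $\mathcal O(C_0)\approx\mathcal O(C_1)$. ∎

Theorem 3.1, with $\varepsilon=1$ and $\delta=s^{-\ln s}$, supplies the converse with $k=O(\log^2s)$. Thus, under LWE, a solution with any polynomial number of analysts and the weak guarantees of Theorem 4.3 yields one with $O(\log^2 s)$ analysts. The new solution is private on all lists and tolerates dissent by a quarter of the team.

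### 4.3. Dismissing the Verifiers

An aggregator that needs no report would give an obfuscator so strong that it hides the difference between $0$ and $1$.

**Theorem 4.4.** *Assume one-way functions and $k\le s^{1-\gamma}$, or assume LWE and let $k$ be polynomially bounded. No accurate unaided aggregator is computationally $(O(\log s),1/(4k))$-private.*

*Proof.* Let $C_0$ and $C_1$ be the constant programs $0$ and $1$, and let $A$ evaluate a program at the all-zero input. The list in $X(C_b,C_b,b)$ is unanimous unless binding fails, so by accuracy $A$ returns $b$ with probability at least $2/3-\mathrm{negl}$. By Lemma 4.1 the same holds for $X(C_0,C_1,b)$. Thus $A$ distinguishes $b=0$ from $b=1$ with advantage at least $1/3-\mathrm{negl}$. Case 2 of Lemma 4.2 bounds this advantage by $1/4+\mathrm{negl}$. ∎

The bound on $\delta$ is optimal up to the constant, since publishing a random analyst's program is $(0,1/k)$-differentially private.

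## 5. Fienberg Without Cryptography?

The protocols of [13] are private against unbounded observers. Can an efficient aggregator of programs match them? The preceding argument does not say, because its seals hold only against efficient observers. For smaller teams we can do without seals, by hiding a program among redundant pieces of code.

The proof combines a fingerprinting argument, in the style of [7], with the minimax method behind Drucker's disguising distributions [9]. An *instance* is a circuit $\varphi$ of size $n$, viewed as a function on $\{0,1\}^n$. It is *unsatisfiable* if it computes zero.

**Lemma 5.1.** *Let $k\le s^{1/2-\gamma}$, $\varepsilon=O(1)$ and $\delta$ be negligible. Suppose an aggregator is computationally $(\varepsilon,\delta)$-private on unanimous lists. There is a polynomial $p$ such that, for every polynomial $q$ and all large $n$, there are randomized circuits $R(\cdot)$ and $R_0$ of size at most $p(n)$ with these properties.*

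1. *Each outputs an index together with the aggregator's output on a unanimous list. The list computes $\varphi$ in the case of $R(\varphi)$, and zero in the case of $R_0$.*
2. *If $\varphi$ is unsatisfiable, no test of size $q(n)$ distinguishes $R(\varphi)$ from $R_0$ with advantage above $1/10$.*

*If the aggregator is differentially private on unanimous lists, the circuits can be chosen so that item 2 holds for all tests.*

*Proof.* Call a test *admissible* if it is a circuit of size at most $q(n)$ or the negation of one. In the differentially private case, every test is admissible. We may take $\varepsilon$ to be a constant. Set
$$s=n^a,\qquad H_k=\sum_{t=1}^k\frac1t,\qquad M=\lceil(120e^\varepsilon k)^2H_k\rceil.$$
Instances $\varphi_1,\dots,\varphi_M$ and a matrix $c\in\{0,1\}^{k\times M}$ define the programs
$$P_i=\bigvee_{j:\,c_{ij}=1}\varphi_j .$$
Since $M=O(s^{1-2\gamma}\log s)$, these can be padded to size $s$ if $a$ is a large enough constant. Let $\mu$ be the distribution on columns that picks a weight uniformly from $\{0,\dots,k\}$ and then a uniform column of that weight.

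A *context* $\omega$ consists of a position $j\in[M]$ and unsatisfiable instances for all other positions. Define $E_\omega(\varphi)$ by putting $\varphi$ in position $j$, setting column $j$ to all ones, drawing the other columns independently from $\mu$, and aggregating. Define $E^0_\omega$ in the same way with column $j$ all zeros; it does not depend on $\varphi$. The two lists are unanimous and compute $\varphi$ and zero, respectively. Let $d(\omega,\varphi)\in[0,1]$ be the largest advantage of an admissible test in distinguishing $E_\omega(\varphi)$ from $E^0_\omega$.

*Most positions are hidden.* Fix unsatisfiable $\varphi_1,\dots,\varphi_M$. Let $\omega_j$ be the context obtained by omitting $\varphi_j$, and let $d_j=d(\omega_j,\varphi_j)$. We claim that, for large $n$,
$$\frac1M\sum_j d_j\le\frac1{30}.\tag{5.1}$$

Let $T_j$ attain $d_j$, oriented to accept $E_{\omega_j}(\varphi_j)$ more often. Draw all $M$ columns independently from $\mu$, and let $Q$ be the aggregator's output.

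A column of weight $t$ has probability $1/\big((k+1)\binom kt\big)$. It follows that the weight $t$ of column $j$ outside row $i$ is uniform on $\{0,\dots,k-1\}$. It also follows that, given those entries, $c_{ij}=1$ with probability $\pi_{ij}=(t+1)/(k+1)$. Put
$$\psi_{ij}=\frac{c_{ij}-\pi_{ij}}{\pi_{ij}(1-\pi_{ij})},\qquad S_i(Q)=\sum_j\psi_{ij}T_j(Q).$$
Given the other rows, $\psi_{i1},\dots,\psi_{iM}$ are independent and have mean zero. Moreover $|\psi_{ij}|\le k+1$, and
$$\mathbb E\,\psi_{ij}^2=\frac1k\sum_{t=0}^{k-1}\Big(\frac{k+1}{t+1}+\frac{k+1}{k-t}\Big)\le4H_k.$$

The quantity $\mathbb E[\psi_{ij}T_j(Q)]$ is the average increase in the acceptance probability of $T_j$ when $c_{ij}$ is set to $1$ rather than $0$. Let $h_j(t)$ be that acceptance probability when column $j$ is uniform of weight $t$. For uniform $i$ and given $t$, the two settings of $c_{ij}$ produce uniform columns of weights $t+1$ and $t$. Therefore
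$$\frac1k\sum_i\mathbb E[\psi_{ij}T_j(Q)]=\frac1k\sum_{t=0}^{k-1}\big(h_j(t+1)-h_j(t)\big)=\frac{d_j}k .$$
So some $i$ has $\mathbb E\,S_i(Q)\ge\frac1k\sum_jd_j$.

Let $Q'$ be the output when $P_i$ is replaced by the zero program. The two lists are adjacent and unanimous. Given the other rows, $Q'$ is independent of row $i$, so $\mathbb E\,S_i(Q')^2\le4MH_k$. For each fixed $c$, apply privacy to the test that accepts with probability $\max(S_i,0)/(M(k+1))$. In the computational case this test has polynomial size. Averaging over $c$ and using Cauchy–Schwarz gives
$$\frac1k\sum_jd_j\le2e^\varepsilon\sqrt{MH_k}+(\delta+\mathrm{negl})\,M(k+1).$$
After multiplication by $k/M$, the first term on the right is at most $1/60$ and the second is negligible. This proves (5.1).

*A short list of contexts serves every instance.* Take any distribution on unsatisfiable instances. Draw $\varphi_1,\dots,\varphi_M$ independently from it, and draw $j$ uniformly. Then $\omega_j$ is independent of $\varphi_j$, and $\mathbb E\,d(\omega_j,\varphi_j)\le1/30$ by (5.1). By the minimax theorem, a single distribution on contexts satisfies $\mathbb E_\omega\, d(\omega,\varphi)\le1/30$ for every unsatisfiable $\varphi$. There are at most $2^n$ instances. Hoeffding's inequality and a union bound therefore give a list of $O(n)$ contexts over which the average is at most $1/15$ for every unsatisfiable $\varphi$.

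Hardwire this list. The circuits $R(\varphi)$ and $R_0$ choose a random context $\omega$ from it and output its index together with $E_\omega(\varphi)$ or $E^0_\omega$, respectively. Their size bound does not depend on $q$. Fixing the index in an admissible test leaves it admissible, so the advantage is at most $1/15$. The remaining slack absorbs the error from sampling with finitely many fair coins. ∎

Call an aggregator *errorless* if, on a unanimous list, it always outputs either $\bot$ or a program equivalent to its inputs. The two arguments below adapt those given for obfuscators in [18] and [23].

**Theorem 5.2.** *Let $k\le s^{1/2-\gamma}$, $\varepsilon=O(1)$ and $\delta$ be negligible, and consider an accurate aggregator.*

1. *If it is $(\varepsilon,\delta)$-differentially private on unanimous lists, then $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, and the polynomial hierarchy collapses.*
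2. *Suppose it is errorless and computationally $(\varepsilon,\delta)$-private on unanimous lists. Suppose also that no polynomial-size circuit family decides satisfiability of instances for infinitely many $n$. Then one-way functions and indistinguishability obfuscators exist, both computable by nonuniform polynomial-size circuits.*

*Proof.* (1) If $\varphi$ is unsatisfiable, the statistical distance between $R(\varphi)$ and $R_0$ is at most $1/10$. If $\varphi(z)=1$, then by accuracy, evaluating the output at $z$ shows that the distance is at least $1/3$.

For constants with $\beta<\alpha^2$, deciding whether two sampling circuits have distance at least $\alpha$ or at most $\beta$ is a promise problem in SZK [29]. Its complement is therefore in AM [14]. Since $1/10<1/9$, unsatisfiability is in $\mathrm{AM/poly}=\mathrm{NP/poly}$. The collapse follows from [34].

(2) Lemma 5.1 applies to every polynomial $q$ with the same $p$. We can therefore choose the circuits so that its conclusion holds for tests of size $n^{e(n)}$, for some $e(n)\to\infty$. Let $g_n$ map the coins of $R_0$ to its output.

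Suppose a polynomial-size circuit inverts $g_n$ with probability at least $9/10$ for infinitely many $n$. Consider the test that accepts an output if its program is not $\bot$ and the inverter finds a preimage of it under $g_n$. This test accepts $R_0$ with probability at least $9/10-1/3$. Hence it accepts $R(\varphi)$ with probability at least $7/15$ when $\varphi$ is unsatisfiable.

When $\varphi$ is satisfiable the test never accepts $R(\varphi)$. Indeed, every program output by $R(\varphi)$ computes $\varphi$, while every program output by $R_0$ computes zero. Repeating the test and fixing its coins gives polynomial-size circuits for satisfiability at infinitely many lengths, a contradiction.

Thus $g_n$ is weakly one-way, and hardness amplification [33] gives a one-way function computable by polynomial-size circuits. The constructions behind Theorem 4.3 use the one-way function only as a subroutine. They therefore give an obfuscator computable by such circuits. ∎

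## 6. Conclusions

For general programs, there is a wide gap between analysts who write the same text and analysts who mean the same thing. In the first case a noisy count solves the Fienberg problem. In the second, even with perfect verifiers, an efficient computationally private aggregator amounts to an obfuscator, assuming one-way functions for teams of at most $s^{1-\gamma}$ and LWE for larger ones.

The problem also separates the two notions of privacy. If obfuscation exists and $\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$, then with verifiers, $\varepsilon=1$ and negligible $\delta$, a team of $O(\log^2s)$ analysts can be served efficiently under computational privacy but not under ordinary differential privacy.

These conclusions concern a curator who accepts arbitrary circuits and must be accurate at each input, including inputs she could not find herself. They do not apply to a language of statistics with an efficiently computable normal form. There she can normalize the programs and count identical texts, and our results give a reason to design such languages.

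Several questions remain. Do one-way functions suffice in Theorem 4.3 for every polynomial team size? Can the trusted verifiers be replaced by checkable proofs of equivalence, with a converse of the same strength? Finally, many classical statistics are computed by low-degree arithmetic circuits, whose equivalence can be tested by random evaluation. Can these be aggregated privately without obfuscation?
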